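# The optimal $H^\infty$ rate of Koopman-type inverse operators for stable linear non-minimum phase systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Koopman-type inverse operator computes a feedforward input from $N$ time shifts and a few derivatives of the desired output. This paper determines how accurate such an operator can be for a stable single-input single-output linear non-minimum phase system with no zeros on the imaginary axis. The criterion is the worst root-mean-square tracking error over references with $m\ge0$ derivatives bounded in mean square, which is a weighted $H^\infty$ norm. Let $r$ be the relative degree and $p=r+m$. The equally spaced shifts of Li and Ji give an error of order $(\log N/N)^p$ at best. We prove that the optimal order is $N^{-p-1/2}$ and attain it with explicit shifts that do not depend on the system. We also find the leading constant for every such system, up to a factor $1+O(2^{-p})$ that depends on $p$ alone. Nonlinear functions of the same observables, of at most polynomial growth, cannot lower the error.

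## I. INTRODUCTION

The causal inverse of a non-minimum phase (NMP) system is unstable, so accurate tracking requires future values of the desired output. Devasia et al. (1996) constructed a bounded noncausal inverse, and Zou and Devasia (1999) approximated it with a finite preview. Middleton et al. (2004) studied the $H^\infty$ performance that a given preview permits. These works do not limit how many values of the reference the controller reads.

That number matters in data-driven inversion. Yan and Devasia (2022) proposed Koopman-type inverse operators for minimum phase systems. Li and Ji (2023) extended them to NMP systems, using equally spaced past and future samples of the reference together with its derivatives. In their procedure, every sample adds a gain to be learned and an experiment to be run. They bound the tracking error by a disturbance term plus an approximation term. The latter is made small by a Riemann sum argument, with no rate and no lower bound.

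Related approximation problems have been studied elsewhere. Mirkin (2004) and Zhong (2004) obtained $H^\infty$ convergence for low-pass filtered point-delay approximations of distributed delays. Sacks and Ylvisaker (1966) optimized sampling points for one given covariance, whereas here one operator must serve all references. Dick (2014) used square-root cancellation in exponential sums to integrate absolutely convergent Fourier series.

The closest ideas come from antenna and radar design. Ishimaru (1962) analyzed unequally spaced arrays by Poisson summation. Chow (1965) showed that a gradually changing spacing spreads grating lobes into low plateaus, and Fowle (1964) shaped spectra by stationary phase. Our upper bounds use this mechanism. Our lower bound starts from the comparison of rank and Hilbert–Schmidt norm that underlies the bound of Welch (1974). It is related to the Fejér kernel estimates for power sums in Montgomery (1994).

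This paper makes three contributions, all for stable systems without imaginary zeros and for the weighted $H^\infty$ error.

1. We prove a lower bound of order $N^{-p-1/2}$, with an explicit constant, for arbitrary shifts and arbitrary gains. It extends to nonlinear functions of the observables of at most polynomial growth.
2. We attain this order with the shifts $j/(n-|j|)$, $|j|<n$, for every system. Equally spaced shifts lose more than a factor $\sqrt N$.
3. With shifts adapted to the system, we attain the constant of the lower bound up to a system-independent factor $1+O(2^{-p})$. For $p\ge2$, this asymptotically determines the necessary number of shifts to within 20%.

We know of no earlier matching bounds for this problem.

Section II fixes notation and Section III states the problem. Section IV contains the theorems and proofs. Section V evaluates the bounds for the example of Li and Ji, and Section VI concludes.

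## II. PRELIMINARIES

### A. Notation

We write $x_+=\max(x,0)$, $|X|$ for Lebesgue measure, and $\zeta$ for the Riemann zeta function. The Fourier transform is $\hat f(\omega)=\int f(t)e^{i\omega t}dt$, so that $\|\hat f\|_2^2=2\pi\|f\|_2^2$. For operators, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Hilbert–Schmidt norm and inner product. Constants $C$ may change from line to line. They never depend on the frequency, the gains or the number of shifts.

### B. Two classical results

*Van der Corput's lemma* (Stein, 1993, Chapter VIII). If $\psi$ is real and smooth on a bounded interval $I$, and $|\psi''|\ge\lambda>0$ there, then $|\int_Ie^{i\psi}|\le8\lambda^{-1/2}$.

*The minimax theorem* (Sion, 1958). Let $X$ and $Y$ be convex subsets of topological vector spaces, with $Y$ compact. If $F(x,y)$ is continuous and convex in $x$, and continuous and concave in $y$, then $\inf_x\sup_yF=\sup_y\inf_xF$.

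## III. PROBLEM STATEMENT

As in Li and Ji (2023), the system has scalar input and output:
$$\dot{\mathbf x}=\mathbf A\mathbf x+\mathbf Bu+\mathbf B_ww,\qquad y=\mathbf C\mathbf x+h. \tag{1}$$
Its transfer function $G(s)=\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B$ satisfies $G(s)\sim ks^{-r}$ at infinity, with $k\ne0$ and $r\ge1$.

**Assumption 1:** $\mathbf A$ is Hurwitz. $G$ has no zero on the imaginary axis and at least one zero with positive real part.

This assumption holds throughout. Partial fractions give
$$1/G(i\omega)=D(i\omega)+\hat\phi(\omega), \tag{2}$$
where $D$ is a real polynomial of degree $r$. The real function $\phi$ is the kernel of the stable inverse. On each half-line it is a linear combination of terms $t^le^{-zt}$, where $z$ is a zero of $G$. The zeros with positive real part contribute on $t>0$. Hence $\phi\ne0$, and for some $\alpha>0$,
$$|\phi^{(l)}(t)|\le C_le^{-\alpha|t|}\qquad(t\ne0,\ l\ge0). \tag{3}$$

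**Definition 1:** A Koopman-type operator with $N$ shifts maps the desired output $y_d$ to
$$u(t)=\sum_{j=1}^Nc_jy_d(t+\tau_j)+\sum_{l=0}^rc'_ly_d^{(l)}(t), \tag{4}$$
with arbitrary real shifts $\tau_j$ and real gains $c_j,c'_l$. Its symbol is $K(s)=\sum c_je^{\tau_js}+\sum c'_ls^l$.

Fix an integer $m\ge0$, and put
$$p=r+m,\qquad q=2p+1.$$
The error of an operator is
$$e(K)=\sup_{\omega\in\mathbb R}\frac{|1-G(i\omega)K(i\omega)|}{(1+\omega^2)^{m/2}}. \tag{5}$$
The task is to determine $E_N$, the infimum of $e(K)$ over all operators with at most $N$ shifts.

To interpret (5), let $w=h=0$ and let $y_d$ be stationary with a compactly supported spectral measure $\sigma$. The steady-state mean-square tracking error is $\int|1-GK|^2d\sigma$. So $e(K)$ is the worst root-mean-square error subject to
$$\int(1+\omega^2)^m\,d\sigma(\omega)\le1. \tag{6}$$
Centered stationary disturbances that are independent of $y_d$ add the same amount to the mean-square error of every operator. We therefore omit them.

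*Remark 1:* $e(K)$ is also the worst steady-state error amplitude over sinusoids of amplitude $(1+\omega^2)^{-m/2}$. Lower bounds on $e(K)$ thus apply to the worst-case peak error as well. Our upper bounds make no claim about the peak error for general bounded references.

Define
$$R(\omega)=\frac1{G(i\omega)}-K(i\omega),\qquad W(\omega)=\frac{|G(i\omega)|}{(1+\omega^2)^{m/2}}.$$
Then $e(K)=\sup W|R|$, and Assumption 1 gives
$$C^{-1}\le(1+|\omega|)^pW(\omega)\le C,\qquad\lim_{|\omega|\to\infty}|\omega|^pW(\omega)=|k|. \tag{7}$$

## IV. MAIN RESULTS

Part A proves the lower bound. Part B attains its order with system-independent shifts, and Part C nearly attains its constant. Part D treats equally spaced shifts, and Part E treats nonlinear observables.

### A. A lower bound for every Koopman-type operator

**Definition 2:** For real $f\in L^2(\mathbb R)$, let
$$Q_f(s)=\inf_{|X|\le s}\int_{\mathbb R\setminus X}f^2,\qquad\mathcal L(f)=\int_0^\infty Q_f(s)^{1/q}\,ds.$$
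Thus $Q_f(s)$ is the energy that remains after removing the best set of measure $s$. Put
$$C_G=|k|\sqrt{2\pi q}\left(\frac{\mathcal L(\phi)}{2\pi}\right)^{q/2},\qquad\beta_p=\sqrt{1-2^{-q}}+2^{-q/2}. \tag{8}$$

By (3), $0<C_G<\infty$. We use two elementary properties of $\mathcal L$.

First, $\mathcal L$ is monotone in $|f|$, and $|\sqrt{Q_f(s)}-\sqrt{Q_g(s)}|\le\|f-g\|_2$. So $\mathcal L$ is lower semicontinuous on $L^2(\mathbb R)$ by Fatou's lemma. It is continuous on $L^2[-T,T]$, since there $Q_f(s)=0$ for $s\ge2T$.

Second, let $g$ take the values $0<M_1\le\dots\le M_L$ on disjoint sets of measures $\ell_1,\dots,\ell_L$, and vanish elsewhere. Put $S_j=\sum_{l\le j}M_l^2\ell_l$ and $S_0=0$. Then $Q_g$ is piecewise linear and falls from $S_j$ to $S_{j-1}$ with slope $-M_j^2$. Hence
$$\mathcal L(g)=\sum_{j=1}^LM_j^{-2}\int_{S_{j-1}}^{S_j}x^{1/q}dx\ \ge\ \sum_{j=1}^L\ell_jS_{j-1}^{1/q}. \tag{9}$$

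**Theorem 1:** Under Assumption 1,
$$\liminf_{N\to\infty}N^{p+1/2}E_N\ge C_G/\beta_p.$$

**Proof.** We first show that a sum with few terms must leave a certain amount of error in each frequency band. Put $\gamma=\sqrt{2^q-1}>1$ and
$$v(x)=\frac{1+\gamma}{2\gamma}\Big[(1-|x|)_++(\gamma-1)(1-2|x|)_+\Big].$$
Direct integration gives
$$\int v(x)|x|^{2p}dx=\frac{(1+\gamma^{-1})\big(1+(\gamma-1)2^{-q}\big)}{q(q+1)}=\frac{\beta_p^2}{q(q+1)}. \tag{10}$$

**Lemma 1:** Let $f\in L^1\cap L^\infty$ be real and of one sign. Let $Z(\xi)=\sum_{j=1}^nc_je^{i\tau_j\xi}$ and $B>0$. Then
$$\frac1{2\pi}\int v(\xi/B)|\hat f-Z|^2d\xi\ \ge\ \frac1{2\pi}\int(1-|\xi|/B)_+|\hat f|^2d\xi-\frac{2\pi n}B\|f\|_\infty^2.$$

**Proof.** We may assume $f\ge0$. For a continuous function $F$, let $T_F$ be the integral operator on $L^2[-B/2,B/2]$ with kernel $F(\xi-\xi')/2\pi$.

Let $J$ be multiplication by $\operatorname{sgn}\xi$. Split each operator $Y$ into its diagonal part $Y^{\rm d}=(Y+JYJ)/2$ and its off-diagonal part $Y^{\rm o}=Y-Y^{\rm d}$. This splitting is orthogonal, and
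$$\|T_F\|^2=\frac1{4\pi^2}\int(B-|\xi|)_+|F|^2,\qquad\|T_F^{\rm d}\|^2=\frac1{4\pi^2}\int(B-2|\xi|)_+|F|^2. \tag{11}$$

By Plancherel's theorem, $0\le T_{\hat f}\le\|f\|_\infty$. The operator $T_Z$ has rank at most $n$. Let $\Pi$ be the orthogonal projection onto $\ker T_Z$, and put $X=\Pi T_{\hat f}\Pi\ge0$. By the Courant–Fischer principle, the $j$th largest eigenvalue of $X$ is at least the $(j+n)$th largest eigenvalue of $T_{\hat f}$. Therefore
$$\|X\|^2\ge\|T_{\hat f}\|^2-n\|f\|_\infty^2. \tag{12}$$

Both $X$ and $JXJ$ are positive, so
$$\|X^{\rm d}\|^2-\|X^{\rm o}\|^2=\langle X,JXJ\rangle\ge0.$$
Since $\gamma>1$, it follows that
$$\gamma^{-1}\|X^{\rm d}\|^2+\|X^{\rm o}\|^2\le\frac{1+\gamma}{2\gamma}\|X\|^2.$$

Let $Y=T_{\hat f-Z}$. Then $\Pi Y\Pi=X$, so $\langle Y,X\rangle=\|X\|^2$. The Cauchy–Schwarz inequality gives
$$\|X\|^4\le\big(\gamma\|Y^{\rm d}\|^2+\|Y^{\rm o}\|^2\big)\frac{1+\gamma}{2\gamma}\|X\|^2.$$
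By (11), this implies
$$\|X\|^2\le\frac B{4\pi^2}\int v(\xi/B)|\hat f-Z|^2d\xi.$$
Combine this with (12) and multiply by $2\pi/B$. ∎

We return to the theorem. Suppose that $c>0$ and that, for infinitely many $N$, some operator with at most $N$ shifts has
$$e(K)\le c|k|N^{-q/2}. \tag{13}$$
It suffices to prove $c|k|\ge C_G/\beta_p$. All limits below are taken along these $N$.

*Step 1: the total error in a band.* Fix $\lambda>0$. Put $B=\lambda N$, $V(\xi)=v(\xi/B)^{1/2}$ and
$$\kappa=\left(\frac{2\pi q}{c^2\beta_p^2}\right)^{1/q}.$$
By (13), $|R|\le c|k|N^{-q/2}/W$. Substituting $\xi=Bx$ and using (7) and (10), we get
$$\limsup\frac1{2\pi}\|VR\|_2^2\le\frac{c^2\beta_p^2\lambda^q}{2\pi q(q+1)}=\frac{(\lambda/\kappa)^q}{q+1}. \tag{14}$$

*Step 2: localization in time.* Choose disjoint compact intervals $I_1,\dots,I_L$ in the open set $\{t\ne0:\phi(t)\ne0\}$. Order them so that $M_j=\max_{I_j}|\phi|$ is nondecreasing. Choose nonzero smooth cutoffs $0\le\chi_j\le1$ supported in $I_j$. Each $f_j=\chi_j\phi$ has one sign.

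Let $N_j$ be the number of shifts in $I_j$. After passing to a subsequence, $N_j/N\to x_j$, with $\sum x_j\le1$.

Write $\chi_j(t)=\int a_j(\eta)e^{i\eta t}d\eta$ with $a_j$ a Schwartz function, and define
$$(P_jF)(\xi)=\int a_j(\eta)F(\xi+\eta)\,d\eta.$$
In the time domain, $P_j$ is multiplication by $\chi_j$. It annihilates polynomials, because $\chi_j$ vanishes near $0$. By (2),
$$P_jR=\hat f_j-Z_j, \tag{15}$$
where $Z_j$ is an exponential sum with at most $N_j$ terms. Since $\sum\chi_j^2\le1$, we also have $\sum_j\|P_jF\|_2^2\le\|F\|_2^2$ for $F\in L^2$.

Next, $P_j$ almost commutes with $V$. As $v$ is Lipschitz, $|V(\xi)-V(\xi+\eta)|\le C(|\eta|/B)^{1/2}$. This difference vanishes unless $|\xi+\eta|\le B+|\eta|$. By (7) and (13), the $L^2$ norm of $R$ on $[-B-|\eta|,B+|\eta|]$ is at most $C(1+|\eta|)^{q/2}$. Minkowski's inequality now gives
$$\|VP_jR-P_j(VR)\|_2\le CB^{-1/2}\int|a_j(\eta)|\,|\eta|^{1/2}(1+|\eta|)^{q/2}d\eta\to0.$$
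Since $\|VR\|_2$ is bounded,
$$\sum_{j=1}^L\|VP_jR\|_2^2\le\|VR\|_2^2+o(1). \tag{16}$$

*Step 3: counting the shifts.* Put $S_j=\sum_{l\le j}\|f_l\|_2^2$. Keep the first $j$ terms in (16), and apply Lemma 1 to each, using (15). Together with (14), the limit $N\to\infty$ gives
$$S_j-\frac{2\pi}\lambda\sum_{l\le j}x_lM_l^2\le\frac{(\lambda/\kappa)^q}{q+1}.$$
This holds for every $j$ and every $\lambda>0$, with the same numbers $x_l$. Taking $\lambda=\kappa S_j^{1/q}$ yields
$$2\pi\sum_{l\le j}x_lM_l^2\ge\kappa\frac q{q+1}S_j^{1+1/q}=\kappa\int_0^{S_j}x^{1/q}dx.$$
Multiply by $M_j^{-2}-M_{j+1}^{-2}\ge0$, where $M_{L+1}^{-2}=0$, and sum over $j$. By (9),
$$2\pi\ge2\pi\sum_jx_j\ge\kappa\sum_jM_j^{-2}\int_{S_{j-1}}^{S_j}x^{1/q}dx=\kappa\,\mathcal L(g).$$
Here $g$ equals $M_j$ on a subinterval of $I_j$ of length $\|f_j\|_2^2/M_j^2$, and is zero elsewhere.

Choose the intervals short and nearly exhaustive, and each $\chi_j$ close to $1_{I_j}$. Then both $g^+=\sum M_j1_{I_j}$ and $\sum|f_j|$ are arbitrarily close to $|\phi|$ in $L^2$. So is $g$, because
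$$\|g^+-g\|_2^2=\|g^+\|_2^2-\sum\|f_j\|_2^2.$$
Lower semicontinuity gives $\kappa\mathcal L(\phi)\le2\pi$, which is $c|k|\ge C_G/\beta_p$. ∎

*Remark 2:* The order of the bound is forced by the unstable zeros alone. Add to (4) any causal term $\int_{-\infty}^0f(\tau)y_d(t+\tau)d\tau$ with $f\in L^1$. If all $I_j$ are taken in $(0,\infty)$, then $P_j\hat f=0$. The proof then gives the same bound with $\phi1_{t>0}\ne0$ in place of $\phi$.

### B. System-independent shifts of optimal order

In the data-driven setting, the shifts are chosen before the system is known. This costs only a constant factor, which depends on the system.

**Theorem 2:** Let
$$\tau_j=\frac j{n-|j|},\qquad|j|<n. \tag{17}$$
For every system satisfying Assumption 1 and every $m\ge0$, there are gains for these $2n-1$ shifts such that
$$e(K)\le Cn^{-p-1/2},\qquad\sum_j|c_j|\le C.$$
The gains can be chosen to vanish for $|\tau_j|>(q/\alpha)\log n$, so a preview of length $O(\log n)$ suffices.

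**Proof.** We use the following quadrature estimate.

**Lemma 2:** Let $f\in C^{p+1}[0,\infty)$ be real, with $|f^{(l)}(t)|\le Me^{-\alpha t}$ for $0\le l\le p+1$. For $n\ge1$ and $t_j=j/(n-j)$, there are real $c_j$ with $|c_j|\le CMe^{-\alpha t_j/2}/n$ such that, for all real $\omega$,
$$\Big|\int_0^\infty f(t)e^{i\omega t}dt-\sum_{j=0}^{n-1}c_je^{i\omega t_j}\Big|\le CM(1+|\omega|)^pn^{-q/2}.$$
The constant $C$ depends only on $p$ and $\alpha$.

**Proof.** Choose real $\theta_0,\dots,\theta_p$ such that the rule $\int_0^{p+1}F\approx\sum_{j=0}^p\theta_jF(j)$ is exact for polynomials of degree at most $p$. By Taylor's formula, its error is $\int_0^{p+1}HF^{(p)}$ for a piecewise polynomial kernel $H$. Taking $F=x^p$ shows that $H$ has mean zero.

Extend $\theta_j$ and $H$ with period $p+1$. Since $H$ has bounded variation on a period,
$$H(x)=\sum_{\nu\ne0}H_\nu e^{2\pi i\nu x/(p+1)},\qquad|H_\nu|\le C/|\nu|,$$
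with convergence in $L^2$ on bounded intervals. Rescaling and summing over periods gives
$$\int_0^\infty F-\Delta\sum_{j\ge0}\theta_jF(j\Delta)=\Delta^p\int_0^\infty H(x/\Delta)F^{(p)}(x)\,dx \tag{18}$$
for $\Delta>0$, whenever $F\in C^p[0,\infty)$ and both $F$ and $F^{(p)}$ decay exponentially.

Substitute $x=t/(1+t)$. Put $F(x)=(1+t)^2f(t)e^{i\omega t}$ for $x<1$, and $F(x)=0$ for $x\ge1$. Then $F\in C^p[0,\infty)$ and $\int F\,dx=\int fe^{i\omega t}dt$. Apply (18) with $\Delta=1/n$. The resulting gains
$$c_j=\theta_j(1+t_j)^2f(t_j)/n$$
satisfy the stated bound.

Since $d/dx=(1+t)^2d/dt$,
$$F^{(p)}(x)\,dx=\sum_{l=0}^p\omega^la_l(t)e^{i\omega t}dt,$$
where each $a_l$ is a combination of $f,\dots,f^{(p)}$ with polynomial coefficients. The error is therefore
$$n^{-p}\sum_{l=0}^p\omega^l\sum_{\nu\ne0}H_\nu\int_0^\infty a_l\,e^{i\psi_\nu}dt,\qquad\psi_\nu(t)=\omega t+\frac{2\pi\nu n}{p+1}\cdot\frac t{1+t}.$$

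We have $|\psi_\nu''(t)|=4\pi|\nu|n/\big((p+1)(1+t)^3\big)$, which does not depend on $\omega$. Van der Corput's lemma gives
$$\Big|\int_0^Te^{i\psi_\nu}dt\Big|\le C(1+T)^{3/2}(|\nu|n)^{-1/2}.$$
One integration by parts then yields
$$\Big|\int_0^\infty a_le^{i\psi_\nu}dt\Big|\le C(|\nu|n)^{-1/2}\int_0^\infty(1+t)^{3/2}|a_l'|\,dt\le CM(|\nu|n)^{-1/2}.$$
The series $\sum|\nu|^{-3/2}$ converges, which proves the lemma. ∎

To prove the theorem, take the $c'_l$ to be the coefficients of $D$. Apply Lemma 2 to $\phi(t)$ and to $\phi(-t)$ on $t>0$, and use (7). Deleting the shifts with $|\tau_j|>(q/\alpha)\log n$ changes $K(i\omega)$ by at most $Cn^{-q/2}$. ∎

### C. Adapted shifts and the leading constant

**Theorem 3:** Under Assumption 1,
$$\limsup_{N\to\infty}N^{p+1/2}E_N\le\zeta(p+\tfrac12)\,C_G.$$

**Proof.** We cut $\phi$ into short pieces and sample each at a linearly increasing rate. Different pieces receive disjoint ranges of sampling rates, so their aliases of the same order do not overlap.

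Take the $c'_l$ to be the coefficients of $D$. It remains to approximate $\hat\phi$ by an exponential sum in the norm $\sup W|\cdot|$. Fix $\eta\in(0,1)$, and let $n$ be a large real parameter. The numbers $T$, $\ell$ and $\delta$ below are chosen in that order and do not depend on $n$. Put
$$a=\frac{(2\pi q)^{1/q}\mathcal L(\phi)}{2\pi},\qquad\text{so that}\qquad C_G=|k|a^{q/2}.$$

*Step 1: the tails.* Lemma 2 applies to $\phi(\pm(T+t))$ with $M=O(e^{-\alpha T})$. Use $\lceil\eta n\rceil$ shifts for each tail. Fix $T$ so large that the two errors sum to at most $\eta n^{-q/2}$.

*Step 2: the sampling rates.* Divide $[-T,0]$ and $[0,T]$ into closed intervals of a common length $\ell$. Discard those in whose interior $\phi$ vanishes identically. Order the rest as $I_1,\dots,I_L$, so that the suprema $M_j$ of $|\phi|$ over their interiors are nondecreasing. Put $b_0=0$ and
$$S_j=\ell\sum_{l\le j}M_l^2,\qquad b_j=(2\pi qS_j)^{1/q},\qquad\mu=\max_j(b_j-b_{j-1}).$$
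The intervals $U_j=(b_{j-1}+\mu,\,b_j+\mu)$ are disjoint, and $U_j\subset(b_j,\infty)$. Moreover,
$$2\pi q\ell M_j^2=b_j^q-b_{j-1}^q<qb_j^{2p}|U_j|.$$
So there is an affine map $\rho_j$ of $I_j$ into $U_j$ with slope
$$\rho_j'=2\pi M_j^2/b_j^{2p}. \tag{19}$$

Let $g=\sum M_j1_{I_j}$. By (9),
$$\sum_j\int_{I_j}\rho_j\le\sum_j\ell(b_{j-1}+2\mu)\le(2\pi q)^{1/q}\mathcal L(g)+4T\mu.$$
As $\ell\to0$, we have $\mu\le(2\pi q\ell\|\phi\|_\infty^2)^{1/q}\to0$ and $\mathcal L(g)\to\mathcal L(\phi1_{[-T,T]})\le\mathcal L(\phi)$. Fix $\ell$ so that
$$\frac1{2\pi}\sum_j\int_{I_j}\rho_j\le a+\eta. \tag{20}$$

*Step 3: the endpoints.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. Let $0<\delta<\min(1,\ell/2)$. At each endpoint $t_0$ of each $I_j$, subtract from $\phi1_{I_j}$ the piece
$$\phi(t)\,\chi(|t-t_0|/\delta)\,1_{I_j}(t).$$
What remains is a smooth function $f_j$, supported in the interior of $I_j$, with $|f_j|\le M_j$.

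The functions $\phi(t_0\pm\delta t)\chi(t)$ satisfy Lemma 2 with $M$ independent of $\delta$. After rescaling, each of the $2L$ removed pieces is approximated by $\lceil\eta n/L\rceil$ shifts with error at most $C\delta(\eta n/L)^{-q/2}$, where $C$ does not depend on $\delta$. Fix $\delta$ so small that these errors sum to at most $\eta n^{-q/2}$.

*Step 4: the main pieces.* Let $\Lambda_j$ be a quadratic polynomial with $\Lambda_j'=\rho_j$. Place a shift at every $\tau\in I_j$ with $n\Lambda_j(\tau)\in2\pi\mathbb Z$, and give it the gain $2\pi f_j(\tau)/(n\rho_j(\tau))$. By (20), this uses at most $(a+\eta)n+L$ shifts in total.

Apply Poisson summation in the variable $n\Lambda_j(t)/2\pi$. The exponential sum belonging to $I_j$ equals
$$\hat f_j(\omega)+\sum_{\nu\ne0}A_{j\nu}(\omega),\qquad A_{j\nu}(\omega)=\int f_j(t)e^{i(\omega t-\nu n\Lambda_j(t))}dt.$$
The gains are real, so it suffices to consider $\omega\ge0$. Call a pair $(j,\nu)$ *active* if $\omega/(\nu n)\in U_j$.

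For an inactive pair, $|\omega/(\nu n)-\rho_j(t)|$ has a fixed positive lower bound on $I_j$, because $\rho_j(I_j)$ is compact in $U_j$. Integrating by parts $p+1$ times gives $|A_{j\nu}|\le C(|\nu|n)^{-p-1}$. All inactive pairs together contribute $O(n^{-p-1})$, uniformly in $\omega$.

For an active pair, $\nu\ge1$ and $b_j\le\omega/(\nu n)$. Put $\lambda=\nu n\rho_j'$, and let $t_*\in\mathbb R$ be the stationary point of the quadratic phase. Fresnel's integral gives
$$|A_{j\nu}|=\sqrt{\frac{2\pi}\lambda}\,\Big|\frac1{2\pi}\int\hat f_j(\xi)e^{-i\xi t_*}e^{i\xi^2/(2\lambda)}d\xi\Big|\le\sqrt{\frac{2\pi}\lambda}\Big(M_j+\frac C\lambda\Big).$$
The inequality uses Fourier inversion and $|e^{i\xi^2/(2\lambda)}-1|\le\xi^2/(2\lambda)$. By (19),
$$|A_{j\nu}|\le(1+C/n)\,b_j^p(\nu n)^{-1/2}\le(1+C/n)\,\omega^p(\nu n)^{-q/2}.$$

For each $\nu$, at most one $j$ is active. Active pairs occur only when $\omega\ge b_1n$, and there $\omega^pW(\omega)=|k|+o(1)$ uniformly. Summing over $\nu\ge1$, the main pieces have error at most
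$$\big(|k|\zeta(q/2)+o(1)\big)n^{-q/2}.$$

For large $n$, the four steps use at most $(a+6\eta)n$ shifts. Taking $n=N/(a+6\eta)$ gives
$$\limsup N^{q/2}E_N\le\big(|k|\zeta(q/2)+2\eta\big)(a+6\eta)^{q/2}.$$
Let $\eta\to0$. ∎

*Remark 3:* The constants in Theorems 1 and 3 differ by the factor $\beta_p\zeta(p+\frac12)=1+O(2^{-p})$, whatever the system. As $\epsilon\to0$, the least number $N(\epsilon)$ of shifts that achieves error $\epsilon$ satisfies
$$(1-o(1))\Big(\frac{C_G}{\beta_p\,\epsilon}\Big)^{2/q}\le N(\epsilon)\le(1+o(1))\Big(\frac{\zeta(p+\frac12)C_G}\epsilon\Big)^{2/q}.$$
The ratios of upper to lower constant, rounded up, are as follows.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Error | 3.37 | 1.56 | 1.23 | 1.11 |
| Number of shifts | 2.25 | 1.20 | 1.06 | 1.022 |

### D. The cost of equally spaced shifts

Let $E_n^{\rm eq}$ be the infimum of $e(K)$ over all steps $\Delta>0$ and all gains, when the shifts are $j\Delta$, $|j|\le n$. Apart from one endpoint, these are the shifts of Li and Ji (2023).

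**Theorem 4:** Under Assumption 1, for $n\ge2$,
$$C^{-1}(\log n/n)^p\le E_n^{\rm eq}\le C(\log n/n)^p.$$

**Proof.** For the upper bound, take the $c'_l$ from $D$ and apply (18) to $F(t)=\phi(\pm t)e^{\pm i\omega t}$. The quadrature error is at most $C\Delta^p(1+|\omega|)^p$. For bounded $\Delta$, deleting the terms with $|j|>n$ costs at most $Ce^{-\alpha n\Delta}$. Take $\Delta=p\log n/(\alpha n)$ and use (7).

For the lower bound, we first use the classical interpolation constraint at a zero $z$ with $\operatorname{Re}z>0$. The function
$$e^{-n\Delta s}\big(1-G(s)K(s)\big)(1+s)^{-m}$$
is bounded and analytic on the closed right half-plane. The maximum principle at $s=z$ gives
$$e(K)\ge|1+z|^{-m}e^{-n\Delta\operatorname{Re}z}. \tag{21}$$

A second bound comes from aliasing. Let
$$\nabla F(\omega)=\sum_{l=0}^{r+1}(-1)^l\binom{r+1}lF(\omega+l).$$
This difference annihilates polynomials of degree at most $r$. So $\nabla R-\nabla\hat\phi$ has period $2\pi/\Delta$.

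The function $\nabla\hat\phi$ is the transform of $(1-e^{it})^{r+1}\phi(t)$. It is not identically zero and tends to zero at infinity. Fix $\omega_0$ with $b=|\nabla\hat\phi(\omega_0)|>0$, and fix $\omega_*$ such that $|\nabla\hat\phi|\le b/2$ on $[\omega_*,\infty)$. Choose $\omega_1\in[\omega_*,\omega_*+2\pi/\Delta]$ congruent to $\omega_0$ modulo $2\pi/\Delta$. By (7),
$$b/2\le|\nabla R(\omega_0)-\nabla R(\omega_1)|\le C\,e(K)(1+1/\Delta)^p. \tag{22}$$

If $\Delta\le p\log n/(2n\operatorname{Re}z)$, then (21) gives $e(K)\ge C^{-1}n^{-p/2}\ge C^{-1}(\log n/n)^p$. Otherwise (22) gives the required bound. ∎

### E. Nonlinear observables

Koopman methods often enlarge the dictionary with nonlinear functions. Let $\Phi(t)$ be the vector of the $N+r+1$ signals on the right of (4). Consider the input $u(t)=\Psi(\Phi(t))$, where $\Psi$ is a Borel function of at most polynomial growth.

Define $e(\Psi)$ as the supremum of the steady-state root-mean-square error over centered stationary Gaussian references whose spectral measures have compact support and satisfy (6). For linear $\Psi$, this agrees with (5).

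**Theorem 5:** Under Assumption 1, for every such $\Psi$ there is a linear operator (4) with the same shifts and $e(K)\le e(\Psi)$. Hence the lower bounds of Theorems 1 and 4 also hold for these nonlinear operators.

**Proof.** Assume $e(\Psi)<\infty$, and fix an admissible reference with spectral measure $\sigma$. We use the decomposition of Bussgang (1952). Write
$$u(t)=\mathbf K_\sigma^T\Phi(t)+\tilde u(t),$$
where the first term is the orthogonal projection of $u(t)$ onto the span of the components of $\Phi(t)$. By stationarity, $\mathbf K_\sigma$ can be taken independent of $t$. Let $K_\sigma$ be its symbol.

Every variable in the closed linear span of the process $y_d$ is a linear function of $\Phi(t)$ plus a centered variable independent of $\Phi(t)$. So $\tilde u(t)$ is orthogonal to that whole span, and so is the response of the system to $\tilde u$. The tracking error of $K_\sigma$ lies in the span. Therefore
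$$\int|1-GK_\sigma|^2d\sigma\le e(\Psi)^2.$$

The symmetric positive measures on $[-B,B]$ that satisfy (6) form a convex, weak-* compact set. The integral above is linear in $\sigma$ and convex in the gains. The minimax theorem gives
$$\inf_K\max_{|\omega|\le B}\frac{|1-G(i\omega)K(i\omega)|}{(1+\omega^2)^{m/2}}\le e(\Psi).$$

The symbols with the given shifts form a finite-dimensional space of entire functions, on which $\max_{|\omega|\le B}W(\omega)|K(i\omega)|$ is a norm. So the symbols for which the displayed maximum is at most $e(\Psi)$ form a nonempty compact set. These sets decrease as $B$ grows. Any symbol in their intersection has $e(K)\le e(\Psi)$. ∎

## V. NUMERICAL EXAMPLE

We evaluate the asymptotic constants for the simulation system of Li and Ji (2023). Its transfer function is
$$G(s)=\frac{(s-1)(s+2)}{(s+1)(s+\frac12)(s^2+2s+2)},$$
so $k=1$ and $r=2$. The residues of $1/G$ at $1$ and $-2$ are $5$ and $-1$. Hence
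$$\phi(t)=-5e^{-t}\quad(t>0),\qquad\phi(t)=-e^{2t}\quad(t<0).$$

For $0<x<5$, the set $\{|\phi|>x\}$ has measure $\log(5/x)+\frac12(\log(1/x))_+$. The energy outside it is $x^2/2+\min(x,1)^2/4$. Therefore
$$\mathcal L(\phi)=\frac{3q}4\Big(\frac34\Big)^{1/q}+\int_1^5\Big(\frac{x^2}2+\frac14\Big)^{1/q}\frac{dx}x.$$
Evaluating the integral numerically gives the following bounds, valid for large $N$ and small $\epsilon$.

| | $m=0$ | $m=2$ |
|---|---|---|
| $C_G$ | $\approx4.12$ | $\approx27.1$ |
| Optimal error $E_N$ | $(3.5\text{ to }5.6)\,N^{-5/2}$ | $(25.9\text{ to }28.7)\,N^{-9/2}$ |
| Shifts needed for error $\epsilon$ | $(1.65\text{ to }1.99)\,\epsilon^{-2/5}$ | $(2.06\text{ to }2.11)\,\epsilon^{-2/9}$ |
| Order of the number needed with equal spacing | $\epsilon^{-1/2}\log(1/\epsilon)$ | $\epsilon^{-1/4}\log(1/\epsilon)$ |

## VI. CONCLUSIONS

For stable linear NMP systems without imaginary zeros, the weighted $H^\infty$ error of a Koopman-type inverse operator can be improved from order $(\log N/N)^p$ to order $N^{-p-1/2}$, and no further. The improvement comes from unequal spacing, which spreads the aliasing error over a wide band. The shifts that achieve this order need no model.

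Two questions remain open. One is whether $N^{p+1/2}E_N$ converges, and to which point of $[C_G/\beta_p,\ \zeta(p+\frac12)C_G]$. The other is how much noisy data is needed to learn gains of this accuracy, since the gains constructed here use the exact system.
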